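# The Price of Smoothness in Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust graph neural networks replace the neighborhood mean by a soft version of a robust location estimator. We determine how smooth such an aggregator can be. Suppose that a fraction $\epsilon<1/2$ of $n$ equally weighted inputs in $\mathbb R^d$ is adversarial. Let $b$ be the largest error when all clean inputs coincide. Let $\beta$ be the largest second derivative when every input moves at speed at most one. We prove that the smallest possible product $b\beta$ is

$$
(1+o(1))\,\epsilon^2\log\frac1\epsilon\quad\text{as }\epsilon\to0,\qquad\qquad (1+o(1))\,\log\frac1{1-2\epsilon}\quad\text{as }\epsilon\to\frac12,
$$

uniformly in $n$ and $d$. In between, we determine it up to an absolute constant. Tolerating the largest possible number of outliers therefore costs $(1+o(1))\log n$. The lower bound assumes neither equivariance nor convexity. One aggregator attains the optimal order for all $\epsilon$ simultaneously, and a simple reweighting by pairwise distances attains it for $\epsilon$ bounded away from zero.

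## 1 Introduction

An adversary who inserts edges into a graph chooses some of the inputs to a node's aggregation function. Geisler, Zügner and Günnemann [1] answered this threat with the Soft Medoid, a softmax relaxation of the Medoid that can be trained by gradient descent. They showed that its asymptotic breakdown point is $1/2$ at every finite temperature. As far as the breakdown point can tell, softening is free.

The breakdown point, however, only says that the bias is finite. Likewise, differentiability does not say over what distance a gradient remains informative. Raising the temperature makes the weights vary more slowly, but it also lets outliers pull the output further. We ask for the best exchange rate between these two effects over all aggregation functions.

We find this rate in every dimension, with the exact leading constant at both ends of the range of $\epsilon$. The answer has three consequences.

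- **The maximal breakdown point has a cost.** Against any minority of outliers, bias and curvature cannot both stay bounded as the degree $n$ grows. Their product is at least $(1-o(1))\log n$.
- **Few outliers cost very little.** At fixed curvature, the optimal bias on coinciding clean inputs is of order $\epsilon^2\log(1/\epsilon)$. Clipping at a fixed radius gives order $\epsilon$.
- **The dimension costs nothing.** It does not even affect the two leading constants.

The Soft Medoid is far from this limit. For $n$ divisible by four, we show that its curvature is infinite. Even on a bounded set of inputs, it pays order $n^2$ where $\log n$ suffices.

## 2 Smooth and robust aggregation functions

An *aggregator* is a map $t:(\mathbb R^d)^n\to\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and measure a perturbation $H=(h_1,\dots,h_n)$ by $\|H\|=\max_i|h_i|$. This is the norm in which per-node error bounds pass from one message passing layer to the next. Lipschitz constants refer to it as well.

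For an integer $1\le m<n/2$, the *bias* of $t$ against $m$ outliers is

$$
b_m(t)=\sup\big\{|t(X)-z| : z\in\mathbb R^d,\ \text{at least } n-m \text{ of the inputs } x_i \text{ equal } z\big\}.
$$

If $t(z,\dots,z)=z$, this is the finite-sample maxbias for clean data without any spread. A lower bound on $b_m$ thus limits every maxbias guarantee that covers such data. Conversely, if $t$ is $\lambda$-Lipschitz and $n-m$ inputs lie within distance $R$ of $z$, moving them to $z$ shows that

$$
|t(X)-z|\le b_m(t)+\lambda R. \tag{1}
$$

The *curvature* $\beta(t)$ is the least $\beta$ such that

$$
|t(X+H)-t(X)-Dt(X)H|\le\tfrac\beta2\|H\|^2\qquad\text{for all }X,H.
$$

It is infinite if $t$ is not differentiable or no such $\beta$ exists. For $C^2$ maps it equals $\sup_{X,\,\|H\|\le1}|D^2t(X)[H,H]|$.

Any aggregator can be run at *temperature* $T$ by passing to $X\mapsto T\,t(X/T)$. This multiplies the bias by $T$, divides the curvature by $T$, and preserves the Lipschitz constant. The quantity that tuning cannot change is the product, so we study

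$$
\kappa_d(n,m)=\inf\{b_m(t)\,\beta(t): b_m(t)<\infty,\ \beta(t)<\infty\}.
$$

Throughout, logarithms are natural and

$$
\epsilon=\frac mn,\qquad \theta=\frac m{n-m},\qquad L=\log\frac1{\theta(1-\theta)}\ge\log 4,\qquad \Lambda=\theta^2L .
$$

The parameter $L$ is large exactly when $\epsilon$ is close to $0$ or to $1/2$. We call an aggregator *regular* if it is $C^2$, is invariant under permutations of its inputs, and commutes with translations and orthogonal maps.

## 3 Analysis of the trade-off

We begin with the lower bound. The letter $C$ denotes absolute constants.

**Theorem 1.** *For all $n,m,d$, every aggregator with finite bias and finite curvature satisfies*

$$
b_m(t)\,\beta(t)\ \ge\ \theta^2\max\{\tfrac12,\ L-C\log L\}.
$$

Appendix A contains the proof. We sketch the case $n=2m+1$ to show where the logarithm comes from.

*Proof sketch.* We may assume that $t$ is univariate, symmetric and odd. If coinciding inputs split into two equal halves that move by $\pm\delta$, the first-order change of $t$ vanishes. The output therefore moves by at most $\beta\delta^2/2$.

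Start with $m+1$ inputs at $-\ell\delta$ and split repeatedly. After $k$ rounds they are spread like a random walk, and one of them sits at $0$ if $\ell^2/(2k)$ is slightly below $\log n$. The adversary places its $m$ points in advance at the mirror images of the other final positions. The final configuration is symmetric, so its output is $0$. Hence $b\ge\ell\delta-k\beta\delta^2/2$, and the best choice of $\delta$ gives $b\beta\ge\ell^2/(2k)$. $\square$

The leading constant is attained in every dimension.

**Theorem 2.** *For every $\eta>0$ there are constants $L_\eta$ and $\lambda_\eta$ with the following property. For all $n,m,d$ with $L\ge L_\eta$, some regular $\lambda_\eta$-Lipschitz aggregator satisfies $b_m(t)\,\beta(t)\le(1+\eta)\Lambda$.*

These aggregators depend on $m$. At the cost of a constant factor, the number of outliers need not be known.

**Theorem 3.** *For all $n\ge3$, $d\ge1$ and $\beta>0$, there is a regular $C$-Lipschitz aggregator with values in the convex hull of its inputs such that $\beta(t)\le\beta$ and*

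$$
b_m(t)\le C\Lambda/\beta\qquad\text{for all }1\le m<n/2\text{ simultaneously.}
$$

By (1), this aggregator has the maximal breakdown point $\lfloor(n+1)/2\rfloor/n$, and its error is $O(R+\Lambda/\beta)$ on clean data of radius $R$. Both upper bounds are proved in Appendix B. Together, the three theorems give our main result.

**Corollary 1.** *For all $n,m,d$ we have $\Lambda/C\le\kappa_d(n,m)\le C\Lambda$. Uniformly in $n$ and $d$,*

$$
\kappa_d(n,m)\sim\epsilon^2\log\frac1\epsilon\quad(\epsilon\to0),\qquad\qquad\kappa_d(n,m)\sim\log\frac1{1-2\epsilon}\quad(\epsilon\to\tfrac12).
$$

*In particular, $\kappa_d(n,\lfloor(n-1)/2\rfloor)\sim\log n$ as $n\to\infty$.*

## 4 Instantiating the bounds for graph neural networks

Our constructions share a building block that is simple enough to use directly. Like the Soft Medoid, it reweights the inputs according to their pairwise distances. It replaces the sum of distances by a soft median, and the exponential by a reciprocal.

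Let $S(u)=1/(1+e^{-u})$ and $\rho_{ij}=\sqrt{|x_i-x_j|^2+T^2}$. We define scores $f_i$ and the *Reciprocal Medoid* by

$$
\sum_{j=1}^n S\Big(\frac{\rho_{ij}-f_i}{T}\Big)=\frac n2,\qquad\qquad t_{\rm RM}(X)=\frac{\sum_i x_i/f_i}{\sum_i1/f_i}. \tag{2}
$$

Evaluating it requires the pairwise distances and the roots of $n$ monotone scalar equations.

**Theorem 4.** *For every $T>0$, the Reciprocal Medoid is regular and $27$-Lipschitz, and its curvature is at most $320/T$. If $m<n/2$ and $n-m$ inputs lie within distance $R$ of $z$, then*

$$
|t_{\rm RM}(X)-z|\le27R+13\,T\Big(2+\log\frac1{1-\theta}\Big).
$$

Hence $b_m\beta=O(L)$, which is the optimal order whenever $\epsilon$ is bounded away from zero.

For a node with positive edge weights $A_j$, weight every sum in (2) by the edge weights and replace $n$ by $\sum_jA_j$. The proof in Appendix B.2 then applies with counts replaced by weights. The constants stay the same, and $\theta$ becomes the ratio of adversarial to clean weight. On a fixed graph, the aggregation step of a whole layer therefore has first and second derivatives bounded independently of the degrees and the width.

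## 5 Comparison with the Soft Medoid

The Soft Medoid $t_{\rm SM}$ is the average of the inputs with weights proportional to $\exp(-\frac1T\sum_j|x_i-x_j|)$. For any aggregator, the quotient

$$
\frac{|t(X+H)+t(X-H)-2t(X)|}{\|H\|^2} \tag{3}
$$

is at most $\beta(t)$.

**Proposition 1.** *Let $4\mid n$ and $0<T<\infty$. Then $\beta(t_{\rm SM})=\infty$. Moreover, let $\beta'$ be the supremum of (3) for $t_{\rm SM}$ over those $X,H$ for which all inputs involved have norm at most $2T/(n-2m)$. Then*

$$
b_m(t_{\rm SM})\,\beta'\ge\frac{\theta}{12(1-2\epsilon)^2}.
$$

*Proof.* We work on a line. Let $\delta=T/n$ and $p\ge\delta$. Let $X$ have $n/2$ points at each of $\pm p$, so that $t_{\rm SM}(X)=0$. Let $H$ move half of the right cluster by $\delta$ and the other half by $-\delta$.

In $X\pm H$, the distance sum is $np$ at the points $-p$ and $p-\delta$, and it is $np+T$ at $p+\delta$. Therefore

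$$
t_{\rm SM}(X\pm H)=-\frac{1-e^{-1}}{3+e^{-1}}(p+\delta)\le-\frac p6 .
$$

So (3) is at least $pn^2/(3T^2)$, which is unbounded in $p$.

Now take $p=T/(n-2m)$. With $n-m$ points at $0$ and $m$ points at $p$, the output is $p\theta/(e+\theta)\ge p\theta/4$. Multiplying the two estimates proves the claim. $\square$

The table lists the resulting orders of the product of bias and curvature.

| | $\epsilon\to0$ | $\epsilon\to1/2$ | maximal $m$ |
|---|---|---|---|
| Soft Medoid (lower bound, using $\beta'$) | $\epsilon$ | $(1-2\epsilon)^{-2}$ | $n^2$ |
| Optimum | $\epsilon^2\log\frac1\epsilon$ | $\log\frac1{1-2\epsilon}$ | $\log n$ |

## 6 Related work

The Soft Medoid [1] and the later Soft Median [2] come with breakdown guarantees. Nienkötter et al. [3] minimize a quantile of distances and give a soft version, but their analysis concerns the hard estimator. First-order stability has been studied for the projection median [4] and the trimmed mean [5]. We know of no earlier lower bound on the curvature of general robust aggregators, and of no dimension-free upper bound. Applying a univariate rule to each coordinate does not give one, since it multiplies the bias by $\sqrt d$.

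The closest results concern smoothing the maximum of $n$ numbers in the $\ell_\infty$ norm. Epasto et al. [6] show that the product of error and smoothness has order $\log n$. Samakhoana and Grimmer [7] improve the constant for convex smoothings, using symmetrization and a chain of configurations, as we do. Our problem differs in that an aggregator is vector-valued, need not be convex, and has no prescribed function to approximate. Its values are constrained only where a majority of the inputs coincide.

Several of our tools are borrowed. The random walk in Theorem 1 follows lower bounds for prediction with expert advice [8], and its rounding is in the spirit of [9]. The logistic soft quantile is a classical M-estimator and also underlies the layer of [10]. Scoring points by their median distance appears in [11, 12], and clipping around a pilot estimate in [13]. Gaussian smoothing is standard in optimization [14], and Theorem 3 uses a smooth form of Lepski's method [15].

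## 7 Conclusion

The least product of bias and curvature has order $\Lambda$ in every dimension, with leading constant one at both ends of the contamination range. Its exact value for a fixed $\epsilon$ remains open. The constructions behind Theorems 2 and 3 involve Gaussian expectations, and we do not analyze the cost of evaluating them.

## Broader impact

Our results concern a single aggregation step. We report no experiments, and the bounds do not by themselves certify the predictions of a trained network.

## A Proof of the lower bound

### A.1 Preliminaries

Let $b=b_m(t)$ and take any $\beta>\beta(t)$. It suffices to bound $b\beta$ from below.

Fix a unit vector $e$ and set $f(y)=\langle e,t(y_1e,\dots,y_ne)\rangle$. Average $f$ over all permutations of the coordinates, and then replace it by $(f(y)-f(-y))/2$. The result is symmetric and odd, with bias at most $b$ and curvature at most $\beta$. It has two further properties.

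**(F1)** If the multiset of entries of $y$ is symmetric about $0$, then $f(y)=0$.

**(F2)** Suppose that the indices are partitioned into groups such that, on each group, $y$ is constant and $h$ sums to zero. Then $|f(y+h)-f(y)|\le\beta\|h\|^2/2$.

For (F2), note that symmetry makes the partial derivatives of $f$ at $y$ agree within each group. Hence $Df(y)h=0$.

### A.2 A rounded random walk

Place $M$ *active* particles at $0\in\mathbb Z$. In each round, a site with $\nu$ active particles sends $\lfloor\nu/2\rfloor$ of them to each neighboring site. A leftover particle becomes inactive and never moves again. The multiset of all positions stays symmetric about $0$. Let $\nu(s,x)$ be the number of active particles at $x$ after $s$ rounds.

**Lemma 1.** *Let $L$ exceed a sufficiently large absolute constant, let $j\ge1$, and let $M\ge je^L/4$. Set $k=2\lceil L^2\rceil$. There is an integer $\ell>0$ with $\ell^2/(2k)\ge L-8\log L-1$, and a path $\pi_0=0,\pi_1,\dots,\pi_k=\ell$ with steps $\pm1$, such that $\nu(s,\pi_s)\ge k^2j$ for all $s$.*

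*Proof.* We have $\nu(s+1,x)\ge\frac12(\nu(s,x-1)+\nu(s,x+1))-1$. By induction, $\nu(s,x)\ge M\Pr[W_s=x]-s$, where $W$ is the simple random walk.

Let $\ell$ be the largest even integer with $\ell^2/(2k)\le L-8\log L$. The stated lower bound on $\ell^2/(2k)$ holds because $(2\ell+2)/k\le1$ for large $L$.

The standard entropy bound for binomial coefficients gives $\Pr[W_k=\ell]\ge e^{-kD}/(k+1)$, where

$$
D=\sum_{i\ge1}\frac{(\ell/k)^{2i}}{2i(2i-1)}\le\frac{\ell^2}{2k^2}+\frac{\ell^4}{k^4}.
$$

Since $\ell^4/k^3\le4L^2/k\le2$, we obtain for large $L$

$$
\nu(k,\ell)\ge\frac{jL^8}{4e^2(k+1)}-k\ge k^2j .
$$

Finally, $\nu(s+1,x)\le\max\{\nu(s,x-1),\nu(s,x+1)\}$, so the path can be traced backwards from $(k,\ell)$. $\square$

### A.3 Proof of Theorem 1

**The bound $\theta^2/2$.** Put $n-m$ entries at $\theta a$ and $m$ entries at $-a$, where $a>0$. Then $f\ge\theta a-b$. Split the first group into $m$ entries at $a$ and $n-2m$ entries at $0$. This preserves its sum and moves no entry by more than $a$. By (F1) and (F2), $b\ge\theta a-\beta a^2/2$. The choice $a=\theta/\beta$ gives $b\beta\ge\theta^2/2$.

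For the other bound we may assume that $L$ is large, by increasing $C$. Let $\delta>0$.

**The case $\theta\ge1/2$.** Apply Lemma 1 with $M=n-m$ and $j=n-2m$. This is allowed because $M/j=\theta e^L$. Identify the site $x$ with the value $(x-\ell)\delta$.

After $k$ rounds, at least $n-2m$ particles have value $0$. Set aside $n-2m$ of them, and let $y_1,\dots,y_m$ be the final values of the others. Keep the remaining $m$ arguments of $f$ at $-y_1,\dots,-y_m$ throughout the process.

Initially $f\le-\ell\delta+b$. At the end $f=0$ by (F1), and (F2) applies to each round. Thus $b\ge\ell\delta-k\beta\delta^2/2$. Optimizing $\delta$ gives $b\beta\ge\ell^2/(2k)$.

**The case $\theta<1/2$.** Apply Lemma 1 with $M=n-2m$ and $j=m$. This is allowed because $M/j=(1-\theta)^2e^L$. Add $m$ extra particles that follow the path $\pi$ and always count as active. They do not affect the motion of the others. Let $\xi_i(s)$ be the site of particle $i$ at time $s$, for $1\le i\le n-m$.

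At time $s$, the active particles at each site form a group, and each inactive particle forms a group of its own. We define values backwards in time. Set $y_i(k)=\delta\xi_i(k)$, and let $y_i(s)$ be the average of $y_{i'}(s+1)$ over the time-$s$ group of $i$.

Within a group, the steps of the original particles sum to zero. A group containing the extra particles has at least $k^2m$ members. So the group average of $\xi_{i'}(s+1)$ differs from $\xi_i(s)$ by at most $k^{-2}$. Backward induction gives $|y_i(s)-\delta\xi_i(s)|\le\delta(k-s)/k^2$, and hence

$$
\|y(s+1)-y(s)\|\le\delta(1+2/k).
$$

By construction, (F2) applies to each of these steps.

Keep the remaining $m$ arguments of $f$ at $-\ell\delta$. The final configuration is then symmetric, so $f=0$ there. At time $0$ there is only one group, and averaging preserves the total. Thus $y_i(0)=m\ell\delta/(n-m)=\theta\ell\delta$ for all $i$. We conclude that

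$$
b\ge\theta\ell\delta-\tfrac12k\beta\delta^2(1+2/k)^2 .
$$

Optimizing $\delta$ gives $b\beta\ge\theta^2(1+2/k)^{-2}\ell^2/(2k)\ge\theta^2(L-C\log L)$. $\square$

## B Proofs of the upper bounds

### B.1 Preliminaries

Dots denote derivatives along a straight line whose direction has norm at most one. Constants in $O(\cdot)$ are absolute unless a subscript shows a dependence. No constant depends on $n$, $m$ or $d$.

Write $|x|_s=\sqrt{|x|^2+s^2}$. For $j=1,2,3$, the $j$-th derivative of this function has norm $O(|x|_s^{1-j})$, with constant $1$ for $j\le2$.

For real $0<k<n$, define the *soft quantile* $Q_k(y)$ of $y\in\mathbb R^n$ by

$$
\sum_iS(y_i-Q_k(y))=k .
$$

It is smooth, increasing in each $y_i$, and decreasing in $k$. It commutes with adding a constant to all entries, and $Q_k(-y)=-Q_{n-k}(y)$.

If $k>m$ and $n-m$ entries are at most $a$, then $k\le m+(n-m)e^{a-Q_k}$. Therefore

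$$
Q_k(y)\le a+\log\frac{n-m}{k-m}. \tag{4}
$$

Let $S_i$ and $S_i'$ denote $S$ and $S'$ evaluated at $y_i-Q_k$. Implicit differentiation gives $w_i:=\partial_iQ_k=S_i'/\sum_jS_j'$. Using $S''=S'(1-2S)$ and writing $\bar h=\sum_iw_ih_i$, it also gives $D^2Q_k[h,h]=\sum_iw_i(1-2S_i)(h_i-\bar h)^2$. Hence $Q=Q_k$ satisfies

$$
w_i=\partial_iQ\ge0,\qquad\sum_iw_i=1,\qquad|D^2Q[h,h]|\le\sum_iw_ih_i^2. \tag{5}
$$

These properties pass to the *window average* $Q=\frac1{k_2-k_1}\int_{k_1}^{k_2}Q_k\,dk$. Since $\partial_iQ_k=\frac{d}{dk}S(y_i-Q_k)$, the window average also satisfies

$$
\partial_iQ\le\frac1{k_2-k_1}. \tag{6}
$$

### B.2 Proof of Theorem 4

By scaling, let $T=1$. Then $f_i=Q_{n/2}(\rho_{i1},\dots,\rho_{in})\ge1$, and regularity is immediate.

For every $l$ we have $|\rho_{il}-\rho_{jl}|\le|x_i-x_j|\le\rho_{il}+\rho_{jl}$. The function $Q_{n/2}$ is monotone and odd, and it commutes with adding constants. It follows that

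$$
|f_i-f_j|\le|x_i-x_j|\le f_i+f_j .
$$

Fix $i$. At least $n/4$ indices $j$ satisfy $\rho_{ij}\le f_i+1$. Otherwise $S(1)>2/3$ would make the first sum in (2) exceed $n/2$. These indices have $f_j\le2f_i+1\le3f_i$.

Put $\omega_j=1/f_j$ and $\Omega=\sum_j\omega_j$. We have shown that $\Omega\ge n/(12f_i)$, so for every $i$

$$
|x_i-t|\le\frac1\Omega\sum_j\omega_j(f_i+f_j)=f_i+\frac n\Omega\le13f_i. \tag{7}
$$

If $x_i$ is one of $n-m$ inputs within distance $R$ of $z$, then (4) gives $f_i\le2R+1+\log\frac2{1-\theta}$. With (7), this proves the error bound.

Next, $|\dot\rho_{ij}|\le2$ and $|\ddot\rho_{ij}|\le4$. By (5), $|\dot f_i|\le2$ and $|\ddot f_i|\le8$. Since $\omega_i\le1$, we get $|\dot\omega_i|\le2\omega_i^2$ and $|\ddot\omega_i|\le16\omega_i^2$. Differentiating $\sum_i\omega_i(x_i-t)=0$ yields

$$
\Omega\dot t=\sum_i\omega_ih_i+\sum_i\dot\omega_i(x_i-t),\qquad
\Omega\ddot t=\sum_i\ddot\omega_i(x_i-t)+2\sum_i\dot\omega_i(h_i-\dot t).
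$$

By (7), $|\dot t|\le1+26=27$ and $|\ddot t|\le16\cdot13+4\cdot28=320$. $\square$

### B.3 Removing the effect of a moving frame

We will apply soft quantiles to distances or projections that are measured from a data-dependent center or along a data-dependent axis. The motion of this frame would spoil the leading constant. However, that motion is a single Euclidean vector shared by all inputs, so a shift of a Gaussian variable can absorb it.

**Lemma 2.** *Let $K,L\ge1$, and let $Q$ be a window average with $\log\frac n{k_2-k_1}\le KL$. Let $y_i$ and $a_i$ be smooth functions on a finite-dimensional normed space, with values in $\mathbb R$ and $\mathbb R^D$ respectively. Suppose that for each point and each direction of norm at most one there is a $v\in\mathbb R^D$ such that, for all $i$,*

$$
|a_i|,\,|v|\le K,\qquad|\dot a_i|,\,|\ddot a_i|,\,|\ddot y_i|\le K/L,\qquad|\dot y_i-\langle a_i,v\rangle|\le1 .
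$$

*Let $G$ be a standard Gaussian vector in $\mathbb R^D$, let $\sigma=L^{1/4}$, and set $q=\mathbb E\,Q\big((y_i+\sigma\langle a_i,G\rangle)_i\big)$. Then $q$ is $C^2$, and*

$$
|q-Q(y)|=O_K(L^{3/4}),\qquad|\dot q|\le\max_i|\dot y_i|+O_K(L^{-1/4}),\qquad|\ddot q|\le1+O_K(L^{-1/4}).
$$

*Proof.* The first two derivatives of $Q$ are bounded. This justifies differentiating under the expectation, as well as the integration by parts below.

Let $B=n/(k_2-k_1)$. Consider random weights $w_i\in[0,B/n]$ with sum one, which may depend on $G$, and fixed vectors $e_i$ of norm at most one. We have $\xi^2\le4\log B+4e^{\xi^2/4}/B$ for every real $\xi$, and $\mathbb E\,e^{\langle e_i,G\rangle^2/4}\le\sqrt2$. Hence

$$
\mathbb E\sum_iw_i\langle e_i,G\rangle^2\le4\log B+6=O_K(L). \tag{8}
$$

By (5) and (6), this applies to the gradient of $Q$ at any random point, and to averages of such gradients.

For the first claim, integrate the gradient of $Q$ along the segment from $y$ to $(y_i+\sigma\langle a_i,G\rangle)_i$. Then (8) and Cauchy–Schwarz give the bound $O_K(\sigma\sqrt L)$. The second claim follows in the same way from $\dot q=\mathbb E\sum_iw_i(\dot y_i+\sigma\langle\dot a_i,G\rangle)$, since $\sigma L^{-1}\sqrt L=L^{-1/4}$.

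For the third claim, parametrize the line by $\tau$ and fix the vector $v$ that belongs to $\tau=0$. Put

$$
\Phi(\tau,g)=Q\big((y_i(\tau)+\sigma\langle a_i(\tau),g\rangle)_i\big),\qquad\Psi(\tau,g)=\Phi(\tau,g-\tau v/\sigma).
$$

Let $\partial$ denote differentiation in $g$ along $v/\sigma$. At $\tau=0$ we have $\dot\Psi=\dot\Phi-\partial\Phi$ and $\ddot\Psi=\ddot\Phi-\partial(\dot\Phi+\dot\Psi)$. Gaussian integration by parts gives

$$
\ddot q=\mathbb E\,\ddot\Psi+\sigma^{-1}\,\mathbb E\big[\langle v,G\rangle(\dot\Phi+\dot\Psi)\big]. \tag{9}
$$

At $\tau=0$, the arguments $Y_i$ of $Q$ in $\Psi$ satisfy

$$
\dot Y_i=\dot y_i-\langle a_i,v\rangle+\sigma\langle\dot a_i,G\rangle,\qquad
\ddot Y_i=\ddot y_i-2\langle\dot a_i,v\rangle+\sigma\langle\ddot a_i,G\rangle .
$$

By (5), (8) and Minkowski's inequality,

$$
\mathbb E|\ddot\Psi|\le\mathbb E\sum_iw_i\big(\dot Y_i^2+|\ddot Y_i|\big)\le1+O_K(L^{-1/4}).
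$$

Since $|\dot y_i|\le1+K^2$, Jensen's inequality and (8) also give $\mathbb E\dot\Phi^2+\mathbb E\dot\Psi^2=O_K(1)$. The last term of (9) is therefore $O_K(1/\sigma)$. $\square$

### B.4 Proof of Theorem 2

Fix $\eta\in(0,1/4]$ and let $L$ be large in terms of $\eta$. We write $o(1)$ for terms that vanish as $L\to\infty$ with $\eta$ fixed. It suffices to reach $b_m\beta\le(1+O(\eta))\Lambda$. Put $s=\eta L$.

**Clipping.** Choose a smooth concave function $\psi$ on $[0,\infty)$ that equals the identity on $[0,1]$ and is constant on $[1+\eta,\infty)$. Define $P(x)=\psi(|x|)\,x/|x|$, with $P(0)=0$, and $P_r(x)=rP(x/r)$.

The map $P_r$ is $1$-Lipschitz, has a symmetric Jacobian, and is the identity on the ball of radius $r$. Moreover, for $j=1,2,3$,

$$
|P_r|\le(1+\eta)r,\qquad|\partial_rP_r|\le1+\eta,\qquad\|D^jP(x)\|=O_\eta\big((1+|x|)^{-j}\big).
$$

The middle bound holds because $0\le\psi(u)-u\psi'(u)\le1+\eta$.

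**The pilot.** Both constructions have the form $t(X)=\Gamma(X,c(X))$, where $c(X)$ is the Reciprocal Medoid at temperature $1/\eta$. When analyzing $\Gamma$, we treat $c$ as an independent variable and use the norm $\max\{\|H\|,|\dot c|/27\}$.

Suppose that $\Gamma$ has curvature $\beta_\Gamma$ in this norm and is $\lambda$-Lipschitz in $c$ for the Euclidean norm. Then Theorem 4 and the chain rule give

$$
\beta(t)\le\beta_\Gamma+320\,\eta\lambda. \tag{10}
$$

In both cases, regularity follows from the formulas and the orthogonal invariance of $G$.

#### Few outliers: $\theta<1/2$

Here large $L$ means small $\epsilon$. We clip the inputs at a radius that only slightly more than $m$ of them can exceed.

*Construction.* Set

$$
y_i=|x_i-c|_s,\qquad a_i=(x_i-c)/y_i,\qquad[k_1,k_2]=[(1+\eta)m,\,(1+2\eta)m].
$$

With $v=-\dot c$ we have $\dot y_i-\langle a_i,v\rangle=\langle a_i,h_i\rangle$. Also $n/m\le2e^L$. So Lemma 2 applies with $K=O_\eta(1)$ and yields a function $q$. Define

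$$
r=q+s,\qquad\Gamma(X,c)=\frac1n\sum_i\big(c+P_r(x_i-c)\big).
$$

For large $L$ we have $|q-Q(y)|\le s/2$ and $Q(y)\ge Q_{k_2}(y)\ge Q_{n/2}(y)\ge s$. In particular, $r\ge s$.

Call $i$ *clipped* if $|x_i-c|\ge r$. A clipped index has $y_i-Q_{k_2}(y)\ge s/2$. The number of clipped indices is therefore at most

$$
k_2/S(s/2)\le(1+3\eta)m\le 2m. \tag{11}
$$

*Curvature.* An unclipped summand equals $x_i$ in a neighborhood of the current point. For a clipped summand, put $x=x_i-c$ and $\zeta=\dot x-\dot r\,x/r$. Its second derivative is

$$
\ddot r\,\partial_rP_r(x)+r^{-1}D^2P(x/r)[\zeta,\zeta].
$$

Lemma 2 gives $|\dot r|=O(1)$ and $|\ddot r|\le1+o(1)$. Since $|\zeta|=O(1+|x|/r)$, the displayed expression has norm at most $1+\eta+o(1)$. The first derivative of a clipped summand is $O(1)$.

By (11), $\beta_\Gamma\le(1+O(\eta))\epsilon$ and $\lambda=O(\epsilon)$. So (10) gives $\beta(t)\le(1+O(\eta))\epsilon$. The same count shows that the difference between $t$ and the sample mean is $O(\epsilon)$-Lipschitz.

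*Bias.* Suppose that $n-m$ inputs equal $z$. Theorem 4 gives $|c-z|\le39/\eta<s$, so these inputs are unclipped. By (4),

$$
Q(y)\le Q_{k_1}(y)\le s+\frac{39}\eta+\log\frac1{\eta\theta}\le s+L+O_\eta(1).
$$

Thus $r\le(1+3\eta)L$, and

$$
|t-z|\le\epsilon\big(39/\eta+(1+\eta)r\big)\le(1+O(\eta))\,\epsilon L .
$$

Since $\epsilon\le\theta$, the product of bias and curvature is at most $(1+O(\eta))\Lambda$.

#### Almost half outliers: $\theta\ge1/2$

Here $\theta=1-o(1)$. We softly select a line that passes close to the majority, and we take a soft median along it.

*Construction.* Let $R=39L/\eta$ and $\alpha_i=|x_i-c|_R$. For each ordered pair $(i,j)$, define a direction and an anchor by

$$
u_{ij}=\frac{x_i-x_j}{|x_i-x_j|_s},\qquad o_{ij}=\frac{\alpha_i\alpha_j}{\alpha_i+\alpha_j}\Big(\frac{x_i-c}{\alpha_i}+\frac{x_j-c}{\alpha_j}\Big).
$$

The point $c+o_{ij}$ lies on the segment $[x_i,x_j]$, and $|o_{ij}|\le2\min\{\alpha_i,\alpha_j\}$.

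The scalar prefactor in $o_{ij}$ is at most $\min\{\alpha_i,\alpha_j\}$, and its first two derivatives are $O(1)$ and $O(1/R)$. Those of $(x_i-c)/\alpha_i$ are $O(1/\alpha_i)$ and $O(1/\alpha_i^2)$. Hence $|\dot o_{ij}|=O(1)$ and $|\ddot o_{ij}|=O(1/R)$.

Call a function *slow* if its value and its first two derivatives are $O_\eta(1)$, $O_\eta(1/L)$ and $O_\eta(1/L^2)$ respectively. Averages of slow functions are slow, and so are products of boundedly many. The following functions are slow:

$$
u_{ij},\qquad P_{5R}(o_{ij})/L,\qquad P_{5R}(x_l-c)/L,\qquad DP_{5R}(x_l-c).
$$

For a fixed pair $(i,j)$, apply Lemma 2 with the window $k_{1,2}=n/2\mp(n-2m)/4$ and with

$$
y_l=\langle u_{ij},P_{5R}(x_l-c)\rangle,\qquad a_l=\big(DP_{5R}(x_l-c)\,u_{ij},\ P_{5R}(x_l-c)/L\big)\in\mathbb R^{2d}.
$$

To check the hypotheses, note that $y_l/L$ and $a_l$ are slow and that $n/(k_2-k_1)\le4e^L$. The vector $v=(-\dot c,\,L\dot u_{ij})$ has norm $O_\eta(1)$, and

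$$
\dot y_l-\langle a_l,v\rangle=\langle DP_{5R}(x_l-c)\,u_{ij},\,h_l\rangle\in[-1,1].
$$

Call the resulting function $q_{ij}$. The window is symmetric about $n/2$, so $Q(0)=0$ and hence $|q_{ij}|=O(R)$.

To weight the pairs, fix a smooth $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ that vanishes on $[1,\infty)$. Put

$$
\varphi_{il}=\varphi\Big(\frac{|x_i-x_l|^2}{s^2}\Big),\qquad\gamma_{ij}=\frac1n\sum_l\big(1-(1-\varphi_{il})(1-\varphi_{jl})\big),\qquad p_{ij}=\frac{\eta^{-8\gamma_{ij}}}{\sum_{i',j'}\eta^{-8\gamma_{i'j'}}} .
$$

The functions $\gamma_{ij}\in[0,1]$ are slow, and therefore so are the functions $n^2p_{ij}$. Finally, define

$$
M_{ij}=(I-u_{ij}u_{ij}^\top)P_{5R}(o_{ij})+q_{ij}u_{ij},\qquad\Gamma(X,c)=c+\sum_{i,j}p_{ij}M_{ij}.
$$

*Curvature.* We have $q_{ij}=O_\eta(L)$ and $\dot q_{ij}=O_\eta(1)$. The product rule gives $\dot\Gamma=O_\eta(1)$ and

$$
\ddot\Gamma=\sum_{i,j}p_{ij}\,\ddot q_{ij}\,u_{ij}+O_\eta(1/L).
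$$

Thus $\beta_\Gamma\le1+o(1)$.

Neither $p_{ij}$ nor $u_{ij}$ depends on $c$. The anchor is $O(1)$-Lipschitz in $c$, and by Lemma 2 the function $q_{ij}$ is $(1+o(1))$-Lipschitz in $c$. So $\lambda=O(1)$ with an absolute constant, and (10) gives $\beta(t)\le1+O(\eta)$.

*Bias.* Suppose that $n-m$ inputs equal $z$. Theorem 4 gives $|c-z|\le13(L+2)/\eta\le R$. Call an index $i$ *far* if $|x_i-z|>s$.

We first show that pairs of far indices have total weight at most $2\eta^2$. Let $\gamma_i=\frac1n\sum_l\varphi_{il}$. If $i$ and $j$ are far and $\gamma_j\le\gamma_i$, then

$$
\gamma_{ij}\le\min\{\tfrac12,2\gamma_i\}\le\gamma_i+\tfrac14 .
$$

If $i$ is far and $x_{j'}=z$, then $\gamma_{ij'}\ge\gamma_i+\frac12$. Hence $p_{ij}\le\eta^2p_{ij'}$. There are more such indices $j'$ than far indices $j$, so the far pairs with $\gamma_j\le\gamma_i$ have total weight at most $\eta^2$. The symmetry $p_{ij}=p_{ji}$ handles the other far pairs.

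Since $|c+M_{ij}-z|=O(R)$ for every pair, the far pairs contribute $O(\eta^2R)=O(\eta L)$ to the error.

Now suppose that $x_i$ or $x_j$ is within distance $s$ of $z$, and write $u=u_{ij}$. Then $|o_{ij}|\le2\sqrt5R<5R$, so the anchor is not clipped, and

$$
c+M_{ij}-z=(I-uu^\top)(c+o_{ij}-z)+\big(q_{ij}-\langle u,z-c\rangle\big)u .
$$

The first term has norm at most $3s/2$. Indeed, $c+o_{ij}$ lies on $[x_i,x_j]$, and

$$
|(I-uu^\top)(x_i-x_j)|=\frac{s^2|x_i-x_j|}{|x_i-x_j|^2+s^2}\le\frac s2 .
$$

For the second term, $n-m$ of the numbers $y_l$ equal $\langle u,z-c\rangle$. Every $k$ in the window satisfies $\min\{k,n-k\}-m\ge(n-2m)/4$. Applying (4) to $y$ and to $-y$, and then Lemma 2, we obtain

$$
|q_{ij}-\langle u,z-c\rangle|\le\log\frac4{1-\theta}+O_\eta(L^{3/4})\le(1+o(1))L .
$$

Thus $b_m(t)\le(1+O(\eta))L$. Since $\theta=1-o(1)$, the theorem follows. $\square$

### B.5 Proof of Theorem 3

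By scaling, it suffices to achieve curvature $O(1)$ and bias $O(\Lambda)$.

Fix $\eta=1/4$. Choose an absolute constant $\epsilon_*\le1/10$ such that the construction for few outliers applies whenever $\epsilon\le\epsilon_*$. If $n<1/\epsilon_*$, Theorem 4 already gives the result. Otherwise, let $J=\lfloor\log_2(\epsilon_*n)\rfloor$, and for $0\le j\le J$ put

$$
m_j=2^j,\qquad\epsilon_j=m_j/n,\qquad\ell_j=\epsilon_j\log(1/\epsilon_j).
$$

Then $\ell_{j+1}\ge\frac43\ell_j$ for $j<J$, and $\epsilon_J>\epsilon_*/2$.

Let $t_j$ be the aggregator for $m_j$ outliers from Appendix B.4, run at temperature $\epsilon_j$. Let $c_j(X)$ and $r_j(X)$ be its rescaled center and radius. The estimates of Appendix B.4 give the following facts, where $C_0$ is an absolute constant.

- **(a)** The aggregator $t_j$ has curvature $O(1)$ and bias $b_{m_j}(t_j)=O(\epsilon_j\ell_j)$. Its difference from the sample mean is $O(\epsilon_j)$-Lipschitz.
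- **(b)** The radius $r_j$ is $O(1)$-Lipschitz and has curvature $O(1/\epsilon_j)$. If $n-m_j$ inputs coincide, then $r_j\le C_0\ell_j$.
- **(c)** All but at most $2m_j$ inputs are within distance $r_j$ of $c_j$. The output $t_j$ is the mean after the remaining inputs have been moved to within distance $2r_j$ of $c_j$.

*Construction.* Let $t_{J+1}$ be the Reciprocal Medoid at temperature $1$, and write $\Delta_j=t_j-t_{j+1}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Define

$$
\chi_j=\chi\Big(\frac{r_j}{C_0\ell_j}\Big),\qquad\Pi_j=\chi_j\chi_{j+1}\cdots\chi_J,\qquad t=t_{J+1}+\sum_{j=0}^J\Pi_j\Delta_j .
$$

Since $\Pi_j$ is nondecreasing in $j$, the output is a convex combination of the $t_j$. It therefore lies in the convex hull of the inputs. The aggregator $t$ is clearly regular.

*Consecutive levels are close.* We claim that

$$
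r_i\le3C_0\ell_i\ \text{ for all } j\le i\le J\qquad\Longrightarrow\qquad|\Delta_j|=O(\epsilon_j\ell_j). \tag{12}
$$

For $j<J$, at most $6m_j<n$ indices are clipped at level $j$ or $j+1$. Some input is clipped at neither level, so $|c_j-c_{j+1}|\le r_j+r_{j+1}$. By (c), the two means differ in at most $6m_j$ summands, each by $O(\ell_j)$.

For $j=J$, fact (c) and Theorem 4 place both $t_J$ and $t_{J+1}$ within $O(1)$ of $c_J$. This suffices because $\epsilon_J\ell_J$ is bounded below by an absolute constant.

If the hypothesis of (12) fails at a point, then $\Pi_j$ vanishes in a neighborhood of that point.

*Bias.* Suppose that $n-m$ inputs equal $z$. If $m\le m_J$, let $j$ be the least index with $m\le m_j$. By (b), $\Pi_i=1$ for all $i\ge j$. Then (a) and (12) give

$$
|t-z|\le|t_j-z|+\sum_{i<j}O(\epsilon_i\ell_i)=O(\epsilon_j\ell_j)=O(\Lambda).
$$

If $m>m_J$, then (12) gives $|t-t_{J+1}|=O(1)$. By Theorem 4, $|t-z|=O(L)$. This is $O(\Lambda)$ because $\theta>\epsilon_*/2$.

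*Derivatives.* We show that only boundedly many levels are in transition at any point $X$. If $r_j(X)>3C_0\ell_j$ for all $j$, then $t=t_{J+1}$ near $X$. Otherwise, let $j$ be the least index with $r_j(X)\le3C_0\ell_j$. The terms with $i<j$ vanish near $X$.

By (c), a perturbation of norm at most $r_j$ makes $n-2m_j$ inputs coincide. For $i>j$ we have $m_i\ge2m_j$, so (b) gives

$$
r_i(X)\le C_0\ell_i+O(\ell_j).
$$

The $\ell_i$ grow geometrically. Hence there is an absolute constant $i_0$ such that $\chi_i=1$ near $X$ for all $i\ge j+i_0$. With $j'=\min\{j+i_0,J+1\}$, we conclude that near $X$

$$
t=t_{j'}+\sum_{j\le i<j'}\Pi_i\Delta_i .
$$

This sum has at most $i_0$ terms, and each $\Pi_i$ in it has at most $i_0$ nonconstant factors. For each term that does not vanish near $X$, facts (a), (b) and (12) give

$$
|\dot\Pi_i|=O\Big(\frac1{\ell_i}\Big),\quad|\ddot\Pi_i|=O\Big(\frac1{\epsilon_i\ell_i}\Big),\quad|\Delta_i|=O(\epsilon_i\ell_i),\quad|\dot\Delta_i|=O(\epsilon_i),\quad|\ddot\Delta_i|=O(1).
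$$

Since $\epsilon_i\le\ell_i$, the product rule shows that $\dot t$ and $\ddot t$ are $O(1)$. $\square$
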